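# Asymptotically Optimal Dual Control for State-based Schedulers with a Large Dead Zone

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ramesh, Sandberg and Johansson showed that a state-based scheduler gives the control signal a dual effect, and left the optimal controller open. We find the optimal cost, and controllers that attain it, to leading order as the scheduler threshold $r$ grows. We treat a fixed number of controllable linear Gaussian plants with quadratic costs and long horizons. They share a contention-based network with i.i.d. outside traffic, under a mean-square condition on the loss probability. When a sensor transmits whenever a norm or nonzero seminorm of its state exceeds $r$, the optimal cost is asymptotically that of periodic sampling at a price $\kappa r^2$ per sample. Here $\kappa$ is the value of a deterministic problem. For plants of spectral radius one, certainty equivalence loses a factor of order at least $r^{1/\nu}$, where $\nu$ is the size of the largest Jordan block on the unit circle. This order is exact for norms. For a single lossless loop with a norm threshold, certainty equivalence is asymptotically optimal if and only if the plant is stable.

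## I. Introduction

Suppose that several control loops send their measurements over one network, and that each sensor holds back its packet while the plant state is small. Such a scheduler reduces contention. It also lets a controller obtain a measurement by driving its own plant across the threshold.

Ramesh, Sandberg and Johansson [1] identified this incentive. They showed that the control has a dual effect in the sense of [2], [3] (Theorem III.1 of [1]), and that certainty equivalence is restored when the scheduler does not depend on the controls (Corollaries III.3 and III.5). They also showed that rewriting a scheduler in this form changes the problem (Theorem III.2). These results are qualitative. The first question posed in [1], which asks for the optimal controller under a given state-based scheduler, was left open.

Much of the later work designs the scheduler together with the controller, and then certainty equivalence is optimal [4], [5]. The structure of the jointly optimal scheduler is studied in [6], [7]. For a *given* scheduler, [5] gives short-horizon examples of the dual effect, and [8] gives upper bounds on the loss of certainty equivalent policies. Probing has been studied for quantized measurements [9] and for action-dependent observations [10], [11]. In the latter setting, [11] proves a gap that is linear in the horizon. The dual effect alone does not imply any loss [12]. To our knowledge, neither the optimal cost nor the order of the loss has been determined for the problem of [1].

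This paper makes two contributions. Both concern large thresholds $r$, under the assumptions of Section II.

The first is an asymptotic solution of the dual control problem (Theorems III.2 and IV.2). For a threshold rule, the optimal cost per step is asymptotically
$$
\operatorname{tr}(SR_w)+\inf_{T\ge1}\frac1T\Big(\kappa r^2+\sum_{t<T}\operatorname{tr}(\Gamma P_t)\Big).
$$
An expression of this kind is familiar from control with costly measurements [13], [14], where the price is part of the model. Here no price is charged. We show that the scheduler creates one, we identify it, and we prove that no use of silence or of contention does better. For schedulers that behave arbitrarily between two thresholds of order $r$, we obtain the exact order.

The second contribution is the size of the dual effect (Theorem IV.3). The ratio of the certainty equivalent cost to the optimal cost tends to one for stable plants, and grows polynomially for plants of spectral radius one. For an unstable plant in a single lossless loop with a norm threshold, it is bounded and stays away from one.

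Section II states the problem, and Section III proves the lower bound. Section IV presents the controller and the comparison with certainty equivalence. Extensions, examples and conclusions follow in Sections V–VII.

## II. Preliminaries

### A. Problem Formulation

There are $M$ loops, which need not be identical. We describe one and omit its index.

**Plant:** The state $x_k\in\mathbb R^n$ obeys
$$x_{k+1}=Ax_k+Bu_k+w_k,\qquad x_0=0,$$
where $(A,B)$ is controllable and the $w_k$ are i.i.d. $\mathcal N(0,R_w)$ with $R_w\succ0$. Let $\rho$ be the spectral radius of $A$. For $\rho\ge1$, let $\nu$ be the size of the largest Jordan block with an eigenvalue of modulus $\rho$. For $\rho<1$, put $\nu=1$.

**State-based Scheduler:** A *gauge* is a Lipschitz, positively homogeneous function $\psi$ with $\psi(x)\ge|\zeta^Tx|$ for some $\zeta\ne0$. It is *definite* if it vanishes only at zero. Every nonzero seminorm is a gauge. We fix gauges $\psi_1\le\psi_0$ with a common Lipschitz constant $K$. The request $\gamma_k\in\{0,1\}$ is any causal, possibly randomized, function of the loop's own history such that
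$$\gamma_k=0\ \text{ if }\psi_0(x_k)\le r,\qquad \gamma_k=1\ \text{ if }\psi_1(x_k)>r. \tag{1}$$
When $\psi_0=\psi_1$, we speak of a *level scheduler*.

**Network:** Outside traffic occupies the channel when $n_k=1$. The $n_k$ are i.i.d. Bernoulli with parameter $p<1$.

**Contention Resolution Mechanism (CRM):** The delivery indicators $\delta_k$ of all loops are functions of the current requests, of $n_k$, and of fresh randomization. We require that:

- $\delta_k\le\gamma_k(1-n_k)$;
- a lone request is delivered when $n_k=0$;
- whatever the other loops request, a request fails with probability at most $\bar p<1$, where $\bar p\rho^2<1$.

The last inequality is the usual mean-square condition for lossy links [15]. All noises, outside traffic and randomizations are independent. We write $\mathcal H_k$ for the history of the whole network at time $k$, before $w_k$ is drawn.

**Controller:** The control $u_k$ is a function of $\mathbb I_k=\{\delta_i,\delta_ix_i:i\le k\}$, where $\delta_0=1$. The cost is
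$$J=\frac1N\,\mathbb E\Big[x_N^TSx_N+\sum_{k<N}\big(x_k^TQ_1x_k+u_k^TQ_2u_k\big)\Big],\qquad Q_1,Q_2\succ0.$$
The terminal weight $S$ is the stabilizing solution of the algebraic Riccati equation, so the gains are constant. Put
$$\Lambda=Q_2+B^TSB,\quad L=\Lambda^{-1}B^TSA,\quad F=A-BL,\quad \Gamma=L^T\Lambda L .$$
Write $|a|_\Lambda^2=a^T\Lambda a$ and $\langle \xi\rangle=\frac1N\sum_{k<N}\mathbb E\,\xi_k$. With $v_k=u_k+Lx_k$, completion of squares gives
$$x_{k+1}=Fx_k+Bv_k+w_k,\qquad J=\operatorname{tr}(SR_w)+D,\qquad D=\langle|v|_\Lambda^2\rangle. \tag{2}$$

Let $J^*$ be the infimum of this loop's cost over the controllers of all loops. Let $J_{\rm CE}$ be its cost under the certainty equivalent law $u_k=-L\,\mathbb E[x_k|\mathbb I_k]$, with arbitrary controllers in the other loops. We ask:

1. How large is $J^*$, and which controllers attain it?
2. How large is $J_{\rm CE}/J^*$?

All asymptotic statements are for $r\to\infty$, uniformly over $N\ge r^3$ and over schedulers satisfying (1). The positive constants $c,C$ do not depend on $r$, $N$ or the scheduler. We write $f\asymp g$ for $cg\le f\le Cg$.

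### B. Definitions and Properties

The *response* to an input $a$ is the sequence $z_0=0$, $z_{k+1}=Fz_k+Ba_k$. Since $F$ is stable,
$$\sum_{k\le N}|z_k|^2\le C\sum_{k<N}|a_k|_\Lambda^2,\qquad \langle|x|^2\rangle\le C(1+D). \tag{3}$$

**Definition II.1 (Open-loop error).** Let $\varepsilon_{k,t}=\sum_{i<t}A^iw_{k-1-i}$, with the noise extended to negative times. Let $P_t$ be its covariance, and let $\sigma_t=\operatorname{tr}(\Gamma P_t)$.

The identity $A^t=F^t+\sum_{i<t}F^{t-1-i}BLA^i$ and (3) give $\operatorname{tr}P_t\le C(1+\sigma_t)$. For $\rho\geq1$ we therefore have $\sigma_t\asymp\operatorname{tr}P_t$ for large $t$. The Jordan form gives
$$\sigma_t\uparrow\sigma_\infty<\infty\ \ (\rho<1),\qquad \sigma_t\sim\beta t^{2\nu-1}\ \ (\rho=1),\qquad \operatorname{tr}P_t\asymp t^{2\nu-2}\rho^{2t}\ \ (\rho>1). \tag{4}$$
Here
$$\beta=\frac1{2\nu-1}\sum_{|\mu|=1}\operatorname{tr}(\Gamma N_\mu R_wN_\mu^*),\qquad N_\mu=\frac{(A-\mu I)^{\nu-1}\Pi_\mu}{(\nu-1)!},$$
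and $\Pi_\mu$ is the spectral projection of the eigenvalue $\mu$. Cross terms between distinct eigenvalues oscillate and are of lower order. Since $\sigma_t\asymp\operatorname{tr}P_t\asymp t^{2\nu-1}$, we have $\beta>0$.

**Definition II.2 (Price of a transmission).** Let $a_0,\dots,a_{\ell-1}$ be a deterministic input with response $z$. A time $i$ is a *hit* if $\psi(z_i)>1$. Let $h_t$ count the hits in $[1,t]$. The input is a *probe* if $h_\ell\ge1$. With $0^0=1$, the price is
$$\kappa(\psi)=\inf_{\text{probes}}\ \frac{\sum_{t<\ell}p^{h_t}|a_t|_\Lambda^2}{1-p^{h_\ell}}. \tag{5}$$

The numerator is the expected energy of a probe that is abandoned at its first successful hit. The denominator is its probability of success.

Let $G\succ0$ solve $G=FGF^T+B\Lambda^{-1}B^T$, and put $V(z)=z^TG^{-1}z$. The infimum of the energy needed to reach $z$ is $V(z)$, and
$$V(Fz+Ba)\le V(z)+|a|_\Lambda^2. \tag{6}$$
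Hence $\kappa_0\le\kappa\le\kappa_0/(1-p)$, where $\kappa_0=\inf\{V(z):\psi(z)>1\}>0$. For example, if $p=0$ and $\psi(x)=|Ex|$, then $\kappa=1/\lambda_{\max}(EGE^T)$.

**Definition II.3 (Periodic sampling cost).** Let
$$\Phi_r(\kappa)=\inf_{T\ge1}\frac1T\Big(\kappa r^2+\sum_{t<T}\sigma_t\Big).$$

By (4),
$$\Phi_r(\kappa)=(1+o(1))\times\begin{cases}\sigma_\infty,&\rho<1,\\[2pt] \beta^{\frac1{2\nu}}\Big(\dfrac{2\nu\kappa r^2}{2\nu-1}\Big)^{1-\frac1{2\nu}},&\rho=1,\\[8pt] \kappa r^2\,\dfrac{\log\rho}{\log r},&\rho>1.\end{cases} \tag{7}$$
For $\rho=1$, the best period is asymptotic to $T_r=\big(2\nu\kappa r^2/((2\nu-1)\beta)\big)^{1/(2\nu)}$.

Let $d_k$ be the time since the last delivery. Long delays are costly for every controller.

**Lemma II.1.** *If $\sigma_t>0$, then $\langle 1\{d_k\ge t\}\rangle\le C(D/\sigma_t)^{1/3}$.*

*Proof.* On $\{d_k\ge t\}$, the controls $u_{k-t},\dots,u_k$ coincide with functions of $\mathbb I_{k-t}$. So on this event $v_k=m+L\varepsilon_{k,t}$, with $m$ measurable with respect to $\mathcal H_{k-t}$. The Gaussian vector $\Lambda^{1/2}L\varepsilon_{k,t}$ is independent of $m$ and has a principal component of variance at least $c\sigma_t$. For every $\alpha>0$, it follows that
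$$\mathbb P(d_k\ge t)\le \alpha^{-2}\,\mathbb E|v_k|_\Lambda^2+C\alpha/\sqrt{\sigma_t}.$$
Average over $k$ and optimize $\alpha$. ∎

## III. Optimal Controller Design

We first show that adaptation cannot lower the price (5). We then bound the cost of every controller from below.

### A. The Price of a Transmission

Let $a_k$ be $\mathcal H_k$-measurable, with response $z$. A time $k\ge1$ is a *contact at level $s$* if $\psi(z_k)>s$ and $n_k=0$. A contact is *$b$-isolated* if $k>b$ and none of $k-b,\dots,k-1$ is a contact.

**Lemma III.1.** *For every $\eta>0$ there is a $b$, independent of $a$, $s$ and $N$, with the following property. Let $\mathcal E=\mathbb E\sum_{k<N}|a_k|_\Lambda^2$. In $[1,N]$, the expected number of contacts is at most $C\mathcal E/s^2$, and the expected number of $b$-isolated contacts is at most $(1+\eta)\mathcal E/(\kappa s^2)$.*

*Proof.* By scaling, take $s=1$. The first claim follows from (3).

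Fix $\epsilon\in(0,1)$ and put $\kappa'=(1-\epsilon)^2\kappa$. Define
$$W(z)=\inf\Big[\sum_{t<\ell}p^{h_t}|a_t|_\Lambda^2-\kappa'(1-p^{h_\ell})\Big].$$
The infimum is over finite deterministic inputs, including the empty one, and hits are counted along the trajectory started at $z$. The function $W$ is upper semicontinuous, and $-\kappa'\le W\le0$.

Put $\epsilon'=\epsilon/(K\sup_t\|F^t\|)$. If $|z|\le\epsilon'$, every hit of $a$ from $z$ is a hit of $a/(1-\epsilon)$ from zero. Additional hits only decrease the bracket, so (5) gives $W(z)=0$.

Prefixing one input $a$ to a sequence gives
$$W(z)\le|a|_\Lambda^2+p^\chi W(z')-\kappa'(1-p^\chi),\qquad z'=Fz+Ba,\quad\chi=1\{\psi(z')>1\}. \tag{8}$$

Call $k$ *armed* if some $i\le k$ has $|z_i|\le\epsilon'$ and there is no contact in $(i,k]$. Put $\Psi_k=W(z_k)1\{k\text{ armed}\}$. If $k$ is not armed, then $\Psi_k=\Psi_{k+1}=0$. If $k$ is armed, then $k+1$ is armed exactly when it is not a contact. Since $z_{k+1}$ is $\mathcal H_k$-measurable and $n_{k+1}$ is independent of $\mathcal H_k$, (8) gives
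$$\kappa'\,\mathbb P(k\text{ armed},\ k+1\text{ a contact})\le\mathbb E\big[|a_k|_\Lambda^2+\Psi_{k+1}-\Psi_k\big].$$
Now $\Psi_0=0\ge\Psi_N$. So at most $\mathcal E/\kappa'$ contacts follow an armed time, in expectation.

Every other isolated contact is preceded by $b$ times at which $|z_i|>\epsilon'$, and these blocks of times are disjoint. By (3), the expected number of such contacts is at most $C\mathcal E/(b\epsilon'^2)$. Choose $\epsilon$ small and then $b$ large. ∎

### B. Limits of the Dual Effect

A non-delivery carries information, so the conditional law of the state is not Gaussian. We avoid this law by the standard device of revealing extra information. The extra information comes from a symmetric trigger, as in the dual predictor of [1, Section IV].

**Theorem III.2.** *For any controllers in the $M$ loops,*
$$D\ge(1-o(1))\,\Phi_r(\kappa(\psi_0)).$$
*The $o(1)$ term does not depend on the controllers, on $M$, or on the CRM.*

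*Proof.* Write $\kappa=\kappa(\psi_0)$ and fix $\eta\in(0,1)$. Take $b$ from Lemma III.1. Contacts refer to $\psi_0$ and the level $(1-\eta)r$. We may assume $D<\infty$.

**Case $\rho\le1$.** Put $H=\lceil r^{1/\nu}\log r\rceil$ and $\eta'=\eta/(2K)$. We define an auxiliary observer, for the analysis only. Time $0$ is a *reset*, with $\check x_0=m_0=0$. For $k\geq1$, let
$$m_k=A\check x_{k-1}+Bu_{k-1},\qquad \check x_k=\begin{cases}x_k,&k\text{ is a reset},\\ m_k,&\text{otherwise.}\end{cases}$$
Let $z$ be the response to $a_k=u_k+L\check x_k$. A time $k\ge1$ is a reset if any of the following holds:

- (a) $k$ is a contact;
- (b) $|m_k-z_k|>\eta'r$;
- (c) $|x_k-m_k|>\eta'r$;
- (d) the previous reset was at $k-H$.

If $k$ is not a reset, then either $n_k=1$, or $\psi_0(x_k)\le r$ and so $\gamma_k=0$. In both cases, all deliveries in the network are the same as if this loop had made no request.

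*Resets (b) and (c) are rare.* We have
$$|x_k-m_k|\le\max_{t\le H}|\varepsilon_{k,t}|,\qquad m_k-z_k=\sum_{i<k}F^{k-i}(\check x_i-m_i).$$
The sequence $t\mapsto\varepsilon_{k,t}$ is a martingale. By Doob's inequality, both quantities have $L^q$ norm at most $C_q(\operatorname{tr}P_H)^{1/2}\le C_qr^{1-1/(4\nu)}$. Taking $q=16\nu$ shows that (b) or (c) occurs at any given time with probability $O(r^{-4})$.

*The cost splits.* Let $t_k<H$ be the time since the last reset. Fix $k$ and $t<H$ with $t\le k$, and put $s=k-t$. Let $\mathcal F$ be generated by all primitive variables except this loop's noises $w_s,w_{s+1},\dots$.

Run the network from a reset at $s$, suppressing this loop's later requests and resets. The resulting $u_i,m_i,z_i$ are $\mathcal F$-measurable. By the observation above, they agree with the actual ones until the next reset. Hence
$$\{t_k=t\}=\mathcal A\cap\mathcal B,\qquad \mathcal A\in\mathcal F,\qquad \mathcal B=\Big\{\max_{s<i\le k}|\varepsilon_{i,i-s}|\le\eta'r\Big\}.$$
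On this event, $v_k=a_k+L\varepsilon_{k,t}$, and $a_k$ agrees with an $\mathcal F$-measurable vector.

The event $\mathcal B$ is independent of $\mathcal F$ and invariant under $w\mapsto-w$. The cross term in $|v_k|_\Lambda^2$ therefore has mean zero. Moreover $\mathbb P(\mathcal B^c)\le CHr^{-4}$ and $\mathbb E|\varepsilon_{k,t}|_\Gamma^4\le3\sigma_t^2$. By the Cauchy–Schwarz inequality, $\mathbb E[|\varepsilon_{k,t}|_\Gamma^2\,|\,\mathcal B]\ge(1-o(1))\sigma_t$, uniformly in $t<H$. Thus
$$D\ge\langle|a|_\Lambda^2\rangle+(1-o(1))\langle\sigma_{t_k}\rangle. \tag{9}$$

*Counting.* Put $g=\min\{\Phi_r(\kappa),H^{-1}\sum_{t<H}\sigma_t\}$. By (4) and (7), $g=(1-o(1))\Phi_r(\kappa)=o(r^2)$.

Cut $\{0,\dots,N-1\}$ into segments that begin at resets. For a segment of length $T$, the quantity $gT-\sum_{t<T}\sigma_t$ is always at most $\kappa r^2$. It is at most $0$ if $T=H$, and at most $gb$ if $T\le b$. A segment with $T>b$ that is ended by a contact is ended by an isolated one. Summing over segments and applying Lemma III.1 gives
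$$g\le\langle\sigma_{t_k}\rangle+\Big(\frac{1+\eta}{(1-\eta)^2}+\frac{Cgb}{r^2}\Big)\langle|a|_\Lambda^2\rangle+Cr^2\Big(r^{-4}+\frac1N\Big).$$
Combine this with (9), let $r\to\infty$, and then let $\eta\to0$. If $\rho<1$ and $\sigma_\infty=0$, there is nothing to prove.

**Case $\rho>1$.** Let $T$ be the least $t$ with $\operatorname{tr}P_t\ge r^2$. Then $T\sim\log r/\log\rho$ and $\sigma_T\ge cr^2$. We may assume $D\le\kappa r^2/T$. Lemma II.1 then gives $\langle1\{d_k<T\}\rangle=1-o(1)$.

Let $z$ be the response to $v$. By (2), $x_k-z_k$ is zero-mean Gaussian with bounded covariance. Mark time $0$, all contacts, and all times with $|x_k-z_k|>\eta r/K$. Every delivery is marked.

Cut the horizon at the marks. A time with $d_k<T$ is among the first $T$ times of its segment. Counting segments as before,
$$1-o(1)\le\frac{(1+\eta)TD}{(1-\eta)^2\kappa r^2}+\frac{CbD}{r^2}+CT\Big(r^{-4}+\frac1N\Big).$$
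The last two terms tend to zero. Let $\eta\to0$ and use (7). ∎

## IV. Closed-Loop System Architecture

We now attain the lower bound. In the design, hits and the price $\kappa$ refer to $\psi_1$, and $\zeta$ is a vector with $\psi_1(x)\geq|\zeta^Tx|$.

### A. Probe and Sweep Design

Two fixed input sequences are used. The first is cheap, and works when the estimate is accurate. For every $\eta>0$ there is a probe $a^\circ$, of some length $\ell^\circ$, with
$$\sum_{t<\ell^\circ}p^{h_t}|a_t^\circ|_\Lambda^2\le\kappa+\eta,\qquad p^{h_{\ell^\circ}}\le\eta. \tag{10}$$
To construct it, repeat a probe whose ratio in (5) is at most $\kappa+\eta$, and insert zeros between the copies. Hits are strict inequalities and $F$ is stable. With enough zeros, every hit therefore recurs in every copy. Summing a geometric series gives (10).

The second sequence, the *sweep*, forces requests however poor the estimate is.

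**Lemma IV.1.** *For every $\ell>3n$ there is an input $a_0^\sharp,\dots,a_{\ell-1}^\sharp$, with response $z^\sharp$, such that for all $e,m\in\mathbb R^n$ the inequality*
$$|\zeta^T(A^te+F^tm+z_t^\sharp)|\le2$$
*holds for fewer than $3n$ times $t\in[1,\ell]$.*

*Proof.* By controllability, $\zeta^TF^iB\ne0$ for some $i<n$. The values $\zeta^Tz_t^\sharp$, $n\le t\le\ell$, can therefore be prescribed freely by solving a triangular system.

On any set of $2n+1$ of these times, the sequences $\zeta^T(A^te+F^tm)$ form a proper subspace. Prescribe values that avoid all of these finitely many subspaces. Then scale them until each distance, in the maximum norm, exceeds $2$. The inequality now holds at no more than $2n$ times in $[n,\ell]$. ∎

### B. The Probing Architecture

Loops with $\rho<1$ apply $u_k=0$. Each of the other loops uses the following blocks.

**Observer:** Set $\check x_k=x_k$ if $\delta_k=1$, and $\check x_k=A\check x_{k-1}+Bu_{k-1}$ otherwise. The error is $e_k=x_k-\check x_k=\varepsilon_{k,d_k}$.

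**Calendar:** Put $R=\lceil\sqrt{\log r}\rceil$. The period $T$ is the largest multiple of $MR$ not exceeding $T_r$ if $\rho=1$, or $(1-\eta)\log r/\log\rho$ if $\rho>1$. Loop $j$ has *starts* at the times $(j-1)R+iT$, $i\ge0$. Starts of different loops are thus at least $R$ apart.

**Controller:** Apply $u_k=-L\check x_k+a_k$. At each start, a *session* opens unless one is still open. During a session, $a_k$ runs once through $ra^\circ$ and then repeatedly through $ra^\sharp$. The session closes at the first delivery after it opened. Outside sessions, $a_k=0$.

The loops exchange no information beyond a common clock.

**Theorem IV.2.** *Fix $M$. With a suitable sweep, and with $\eta\to0$ sufficiently slowly as $r\to\infty$, this architecture achieves*
$$D\le(1+o(1))\,\Phi_r(\kappa(\psi_1))$$
*in all loops simultaneously. Consequently:*

*i. For every scheduler satisfying (1), $J^*\asymp1+\Phi_r(1)$.*

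*ii. For a level scheduler, $J^*\sim\operatorname{tr}(SR_w)+\Phi_r(\kappa)$, with $\kappa$ given by (5) and $\Phi_r$ by (7).*

*iii. With level schedulers, the architecture is asymptotically optimal for each loop, and hence for the sum of the costs.*

*Proof.* The three consequences follow from the upper bound, Theorem III.2 and (7). A stable loop has $D\le\sigma_\infty$, so assume $\rho\ge1$.

Fix $\eta$. Constants may depend on $\eta$, except for $C_0$ below. Let $z$ be the response to $a$, and put $y=x-z$. Then
$$v_k=a_k+Le_k,\qquad y_{k+1}=Fy_k+BLe_k+w_k,\qquad |a_k|+|z_k|\le Cr.$$

*Step 1: Delays.* Choose $\theta\in(\bar p,1)$ with $\theta\rho^2<1$. Choose the sweep length $\ell>3n$ so that $\bar p^{\,\ell-3n}<\theta^\ell$. If a sweep begins at time $s$, then up to and including the next delivery time,
$$x_{s+t}=A^te_s+F^t\check x_s+rz_t^\sharp+\varepsilon_{s+t,t}.$$
With probability $1-o(1)$, we have $|\zeta^T\varepsilon_{s+t,t}|\le r$ for all $t\le\ell$. By Lemma IV.1, a sweep without a delivery then contains at least $\ell-3n$ failed requests. Given the past, a sweep therefore fails with probability at most $\theta^\ell$ for large $r$. It follows that, for every start $s$ and every $k$,
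$$\mathbb P\big(\text{no delivery in }(s,s+t]\big)\le C\theta^t,\qquad \mathbb P(d_k\ge T+t)\le C\theta^t. \tag{11}$$

*Step 2: Errors.* For $\rho=1$, apply Doob's inequality to the delays up to $2T$. Apply Hölder's inequality and (11) to the longer delays. For every $q\geq2$, this gives
$$\|e_k\|_q+\|y_k\|_q\le C_qT^{\nu-1/2}\le C_q'r^{1-1/(2\nu)}. \tag{12}$$
For $\rho>1$, choose $q$ with $\rho\theta^{1/2-1/q}<1$. Then
$$\|e_k\|_2\le\sum_t\|\varepsilon_{k,t}\|_q\,\mathbb P(d_k\ge t)^{1/2-1/q}\le CT^{\nu-1}\rho^T\le Cr^{1-\eta/2}, \tag{13}$$
and $y_k$ obeys the same bound. In both cases, $e_k$ and $y_k$ are $o(r)$ in $L^2$, uniformly in $k$.

*Step 3: Probing energy.* Let $\phi(k)$ be the time since the loop's latest start, with $\phi(k)=\infty$ before the first start. By (11), $\mathbb P(a_k\ne0)\le C\theta^{\phi(k)}$. Since $F$ is stable, $\mathbb E|z_k|\le Cr\theta_1^{\phi(k-1)}$ for some $\theta_1<1$.

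Fix a start $s$. These bounds and Step 2 show that the following quantities are $o(r)$ in probability:

- this loop's $z_s$;
- this loop's $y_k$ for $s\le k\le s+\ell^\circ$;
- the states of all other loops at the times $s<k\le s+\ell^\circ$.

So, outside an event of probability $o(1)$, every hit reached by a session opened at $s$ produces a lone request. Such a request fails only if $n_k=1$. Hence the probability that a session opens at $s$ and is still open at $s+t$ is at most $p^{h_t}+o(1)$, for $t\le\ell^\circ$.

Once sweeps begin, their expected energy is at most $C_0r^2$ by Step 1, where $C_0$ does not depend on $\eta$. With (10), we obtain
$$\langle|a|_\Lambda^2\rangle\le\big(\kappa+(1+C_0)\eta+o(1)\big)r^2/T. \tag{14}$$
The cross term in $|v_k|_\Lambda^2$ is smaller. Indeed, $\mathbb E|a_k||e_k|\le Cr\theta^{\phi(k)/2}\|e_k\|_2$, whose average is $o(r^2/T)$.

*Step 4: Estimation cost.* For $\rho>1$, (13) gives $\langle|e|_\Gamma^2\rangle=o(r^2/T)$.

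For $\rho=1$, take $k$ with $R\le t=\phi(k)<\infty$, and put $s=k-t$. By (11), with probability $1-o(1)$ the session closes by time $s+R/2$. Then $z_i=o(r)$ throughout $(s+R,k]$. By (12) and a union bound, with probability $1-o(1)$ we also have $|y_i|\le r/(2K)$ throughout this interval.

On these events, no request occurs in $(s+R,k]$, so $t-R\le d_k\le t$. The vectors $e_k$ and $\varepsilon_{k,t}$ then differ by at most $R$ noise terms, each of $L^2$ norm $O(T^{\nu-1})$. On the complement, use Hölder's inequality and (12). Together these give $\|e_k-\varepsilon_{k,t}\|_2=o(T^{\nu-1/2})$.

The remaining times form a fraction $o(1)$ of the horizon and are covered by (12). Therefore
$$\langle|e|_\Gamma^2\rangle\le\frac1T\sum_{t<T}\sigma_t+o(T^{2\nu-1}).$$
Add (14), use the choice of $T$, and let $\eta\to0$. ∎

### C. Conditions for Certainty Equivalence

We now compare $J^*$ with the certainty equivalent controller. This controller uses the exact conditional mean, including the information in non-deliveries.

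**Theorem IV.3.** *Fix $M$. For large $r$, the following hold.*

*i. If $\rho<1$, then $J_{\rm CE}/J^*=1+o(1)$.*

*ii. If $\rho=1$, then $J_{\rm CE}\ge cr^2$, and so $J_{\rm CE}/J^*\ge cr^{1/\nu}$. If in addition $\psi_1$ is definite, then $J_{\rm CE}/J^*\asymp r^{1/\nu}$.*

*iii. If $\rho>1$, $M=1$, $p=0$, and the scheduler is a level scheduler with a definite gauge, then $1+c\le J_{\rm CE}/J^*\le C$.*

*Proof.* Put $\hat x_k=\mathbb E[x_k|\mathbb I_k]$, $\tilde x_k=x_k-\hat x_k$ and $X_k=\mathbb E\tilde x_k\tilde x_k^T$. Then $D=\langle|\tilde x|_\Gamma^2\rangle$. The controls are known to the controller, so $X_k\preceq P_k$. With Theorem III.2, this proves (i).

Let $\lambda=\langle\delta\rangle$. A delivery at $k\ge1$ implies $|\hat x_k|=|x_k|>r/K$. By (3),
$$\lambda\le\frac1N+\frac{C\langle|\hat x|^2\rangle}{r^2},\qquad \langle|\hat x|^2\rangle+\langle|\tilde x|^2\rangle\le C(1+D). \tag{15}$$

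**Part (ii).** We have $\hat x_{k+1}=F\hat x_k+\xi_{k+1}$, where $\xi_{k+1}=\mathbb E[A\tilde x_k+w_k|\mathbb I_{k+1}]$. These increments are martingale differences, with covariance
$$\Xi_{k+1}=AX_kA^T+R_w-X_{k+1}.$$
Their components in the stable subspace of $A$ have bounded second moments, because $X_k\preceq P_k$.

Project onto the spectral subspace of the unit circle, and denote this by a superscript $\circ$. Set $X_k=\Xi_k=0$ for $k\le0$, and extend the horizon if necessary. Telescoping gives, for every integer $k$,
$$\sum_{i=1}^t(A^\circ)^{-i}\,\Xi_{k+i}^\circ\,(A^\circ)^{-iT}\preceq X_k^\circ+Ct^{2\nu-1}I. \tag{16}$$

For $t\ge\nu$, we also have $\sum_{i=1}^t|(A^\circ)^{-i}z|^2\ge ct|z|^2$. To see this, note that in a Jordan basis each coordinate of $(A^\circ)^{-i}z$ is a unimodular factor times a polynomial $f(i)$ of degree less than $\nu$. Such a polynomial satisfies
$$f(0)=\sum_{l=1}^\nu(-1)^{l+1}\binom\nu l f(li).$$
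Square this identity and sum over $1\le i\le t/\nu$.

Take traces in (16) and sum over $1-t\le k<N$. Since $F$ is stable, we obtain
$$\langle|\hat x|^2\rangle\le C\Big(\frac{\langle|\tilde x|^2\rangle}{t}+t^{2\nu-2}\Big),\qquad \nu\le t\le N. \tag{17}$$

For the lower bound, we may assume $D\le r^2$. Take $t=\lceil C_1(1+D)^{1/(2\nu-1)}\rceil$, where $C_1\geq\nu$ is so large that Lemma II.1 gives $\langle1\{d_k<t\}\rangle\ge1/2$. Then $t\lambda\ge1/2$, while $t/N\le1/4$. By (15) and (17),
$$r^2\le Ct\langle|\hat x|^2\rangle\le C\big(\langle|\tilde x|^2\rangle+t^{2\nu-1}\big)\le C(1+D).$$

For the upper bound, choose a Euclidean norm $|\cdot|_*$ in which $A$ has norm $\rho'$, with $\bar p\rho'^2<1$. Compare $\hat x_{k+1}$ with the estimate that equals $x_{k+1}$ on a delivery and $F\hat x_k$ otherwise. Without a delivery, its error is $A\tilde x_k+w_k=x_{k+1}-F\hat x_k$. A request fails with probability at most $\bar p$. Without a request, $|x_{k+1}|\le Cr$ because $\psi_1$ is definite. Thus
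$$\mathbb E|\tilde x_{k+1}|_*^2\le\bar p\rho'^2\,\mathbb E|\tilde x_k|_*^2+C\big(r^2+\mathbb E|\hat x_k|^2\big).$$
Average over $k$, and apply (17) with a large constant $t$. This gives $\langle|\tilde x|^2\rangle\le Cr^2$.

**Part (iii).** Let $T$ be the least $t$ with $\operatorname{tr}P_t\ge r^2$, so that $J^*\sim\kappa r^2/T$. Put
$$\pi_t=\langle1\{d_k=t\}\rangle,\qquad D_t=\langle|\tilde x_k|_\Gamma^2\,1\{d_k=t\}\rangle.$$
For $t\ge1$,
$$\pi_t\le\frac1{t+1},\qquad D_t\le\lambda\sigma_t,\qquad D_t\le Cr^2\pi_t,\qquad \pi_t\le\frac{C\lambda r}{\sqrt{\operatorname{tr}P_t}}. \tag{18}$$
The first bound holds because $\pi_t$ is nonincreasing and sums to one. The second follows by comparison with the linear predictor. The third holds because silence implies $|x_k|\le Cr$. For the fourth, condition on a delivery at $k-t$. Silence until $k$ requires a fixed translate of $\varepsilon_{k,t}$ to lie in a ball of radius $Cr$.

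Split the sum $D=\sum_tD_t$ at $T-j$ and $T+j$. By (4) and (18),
$$D\le C\rho^{-j}\lambda r^2+Cjr^2/(T-j).$$
By (15), $\lambda r^2\le C(1+D)$. A large constant $j$ therefore gives
$$D\le Cr^2/T,\qquad\lambda\le C/T. \tag{19}$$
This proves the upper bound.

For the strict gap, we show that a positive fraction of deliveries overshoot the threshold. Put
$$U_t=\langle V(x_k)1\{d_k=t\}\rangle,\qquad O_t=\langle V(x_{k+1})\,\delta_{k+1}1\{d_k=t\}\rangle.$$
By (6),
$$O_t+U_{t+1}\le U_t+D_t+C\pi_t. \tag{20}$$
By (3) and (19), there is a $t_0\in[\sqrt T,2\sqrt T]$ with $U_{t_0}\le Cr^2T^{-3/2}$. Lemma II.1 gives
$$1-o(1)\le\sum_{t<T}\pi_t\le t_0\lambda+T\pi_{t_0}.$$
Hence deliveries at times $k+1$ with $d_k\ge t_0$ occur at an average rate of at least $\pi_{t_0}-1/N\geq(1-o(1))/T$. Each has $V(x_{k+1})\ge\kappa r^2$. We bound the rates of two subclasses.

*Early deliveries.* Sum (20) over $t_0\le t<T-j$, and use $D_t\le\lambda\sigma_t$. This shows that deliveries with $t_0\le d_k<T-j$ have rate at most $(C\rho^{-2j}+o(1))/T$. Fix $j$ so that this is at most $1/(4T)$.

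*Late deliveries with little overshoot.* Along the top principal component of $\varepsilon_{k+1,t+1}$, the function $V$ is a quadratic in a standard normal variable, with leading coefficient at least $c\operatorname{tr}P_{t+1}$. So, for every $m$ and $\alpha>0$,
$$\mathbb P\big(\kappa r^2\le V(m+\varepsilon_{k+1,t+1})\le(1+\alpha)\kappa r^2\big)\le C\sqrt\alpha\,r/\sqrt{\operatorname{tr}P_{t+1}}.$$
Condition on the preceding delivery and sum over $t\ge T-j$. Deliveries with $d_k\ge T-j$ and $V(x_{k+1})\le(1+\alpha)\kappa r^2$ then have rate at most $C_j\lambda\sqrt\alpha$. Fix $\alpha>0$ so that this is at most $1/(4T)$.

The remaining deliveries have rate at least $(1/2-o(1))/T$ and satisfy $V>(1+\alpha)\kappa r^2$. Summing (20) over $t\ge t_0$ gives
$$D\ge\sum_{t\ge t_0}O_t-U_{t_0}-C\ge\Big(1+\frac\alpha2-o(1)\Big)\frac{\kappa r^2}T.\qquad∎$$

For a single lossless loop with a norm threshold, certainty equivalence is thus asymptotically optimal exactly when $\rho<1$. It is within a constant factor of optimal exactly when $\rho\ne1$.

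## V. Extensions and Discussions

### A. The Cost of an Equivalent Scheduler

Take $M=1$, $\rho=1$ and a level scheduler $f$. Let $\tilde f$ compute its requests from the past noise and traffic, by simulating $f$ under the certainty equivalent controller. With that controller, the two schedulers produce identical trajectories.

The scheduler $\tilde f$ does not depend on the controls. Certainty equivalence is therefore optimal for it [1, Corollary III.5], and its optimal cost is $J_{\rm CE}$. By Theorem IV.3, the optimal costs for $\tilde f$ and $f$ differ by a factor of at least $cr^{1/\nu}$. This quantifies the non-equivalence in [1, Theorem III.2].

### B. Growing Networks

Large thresholds are natural when many loops share the channel. We therefore let $M$ depend on $r$.

**Proposition V.1.** *Let the loops be identical, with $\rho=1$.*

*i. Suppose that $M\le r^\alpha$ for a fixed $\alpha<1/\nu$, and that $\bar p\le1-q_0/M$ for a fixed $q_0>0$. Then Theorem IV.2, with $R=\lceil\log^2r\rceil$, and the lower bounds in Theorem IV.3(ii) remain valid.*

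*ii. Suppose that at most one packet is delivered per step, that $M\le N$, and that $M/r^{1/\nu}\to\infty$. Then, for any controllers, at least half of the loops have $D\ge cM^{2\nu-1}$, which is of larger order than $\Phi_r(1)$.*

A CRM that serves a uniformly chosen request whenever $n_k=0$ satisfies the conditions on the CRM in both parts.

*Proof.* (i) The proofs of the lower bounds on $D$ use neither $M$ nor $\bar p$. For the upper bound, use sweeps of length $3n+1$. Call an event *negligible* if its probability is $O(r^{-l})$ for every $l$.

Outside a negligible event, a sweep contains a request. Hence (11) holds with $Ce^{-ct/M}$ in place of $C\theta^t$. Since $T/M$ is at least a positive power of $r$, (12) remains valid.

Consider one period $[iT,(i+1)T)$, and note that $MR=o(T)$. Outside a negligible event, $|y_k|\le r/\log r$ in every loop throughout the period, and all earlier sessions closed at least $R$ steps before it began.

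We proceed by induction over the loops. Suppose that loops $1,\dots,j-1$ closed their sessions within $R/2$ steps. During the $R$ steps after the start of loop $j$, all other states are then $o(r)$, and no other loop makes a request. Loop $j$ is blocked only by $n_k$, so it also closes within $R/2$ steps, outside a negligible event. There are polynomially many such exceptions, so their union is negligible.

Off this union, each hit and each sweep contains a lone request. This gives (14), with $C_0$ determined by the sweep and by $p$. The cross term per period is $O(rRT^{\nu-1/2})=o(r^2)$, and Step 4 is unchanged. By (12) and $|a_k|\le Cr$, the negligible events contribute $o(1)$.

(ii) At least half of the loops have $\lambda\le3/M$. For these loops, $\langle1\{d_k<\lfloor M/6\rfloor\}\rangle\le1/2$. Apply Lemma II.1 and (4). ∎

## VI. Examples

### A. A Network of Integrators

Take $A=B=Q_1=Q_2=R_w=1$, with requests when $|x_k|>r$. This is the first plant type in the first example of [1]. With $\varphi=(1+\sqrt5)/2$, we have
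$$\Lambda=\varphi^2,\qquad F=\varphi^{-2},\qquad \Gamma=\beta=1,\qquad \kappa_0=\sqrt5.$$

We compute the price. Suppose that a probe has $h$ hits, with magnitudes $s_i\ge1$ and gaps $m_i$. Its weighted energy is at least
$$\kappa_0s_1^2+\kappa_0\sum_{i=2}^hp^{i-1}\,\frac{(s_i-F^{m_i}s_{i-1})^2}{1-F^{2m_i}}.$$
This function of $s$ is convex and has nonnegative partial derivatives at $s=(1,\dots,1)$. Its value there is smallest when all $m_i=1$, and is then $\sqrt5+p+\dots+p^{h-1}$. This value is approached by driving the response just above $1$ and holding it there. Dividing by $1-p^h$ and minimizing over $h$ gives $\kappa=\sqrt5+p/(1-p)$. Hence
$$J^*\sim r\sqrt{2\Big(\sqrt5+\frac p{1-p}\Big)},\qquad J_{\rm CE}\asymp r^2 .$$
Without outside traffic, an asymptotically optimal controller forces a transmission about every $2.11\,r$ steps.

### B. A Mode Hidden from the Scheduler

Take $M=1$, $p=0$, $A=\operatorname{diag}(0,2)$ and $B=Q_1=Q_2=R_w=I$. Let $\psi(x)=|x^{(1)}|$. Here $\kappa=2$, so
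$$J^*\sim(2\log2)\,r^2/\log r.$$

The certainty equivalent controller applies $u^{(1)}_k=0$. Deliveries are then i.i.d. and independent of the noise in the unstable mode. Once their probability is below $3/4$, the error variance of that mode diverges, and $J_{\rm CE}\to\infty$ as $N\to\infty$. Definiteness is therefore needed for the upper bound in Theorem IV.3(iii).

## VII. Conclusions and Future Work

A large dead zone acts on the controller as a price per packet. For level schedulers, we identified this price and showed that periodic probing is asymptotically optimal for plants that are not stable. Stable plants need no probing. Since the probes of different loops can be staggered, contention among a fixed number of loops has no leading-order cost. Certainty equivalence loses an unbounded factor for every plant of spectral radius one in our model.

The results are asymptotic, and we have not found the exact optimal controller at a finite threshold. Theorem IV.3(iii) is proved only for a single lossless loop. Outside traffic with memory, and dead zones centered at the last transmitted value, remain to be studied.
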